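# Detecting Community Hierarchies by Random-Walk Betweenness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divisive method of Girvan and Newman builds a hierarchy of communities by repeatedly deleting the edge of highest betweenness. We prove that its random-walk version, unmodified and without parameters, detects every community in which a random walk mixes before it escapes. The guarantee holds at all scales simultaneously and assumes nothing about the rest of the network. In particular, a strong expander is recovered whenever its conductance is small compared with the reciprocal of its mixing time, wherever its boundary edges lie. For strong expanders of at least logarithmic degree, no flow-based betweenness improves this threshold by more than a constant factor. The usual shortest-path version has no such guarantee: five outside edges per member can make it split any community along any prescribed cut.

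**Keywords:** community detection, hierarchical structure, edge betweenness.

## 1 Introduction

Communities in a network are groups with many internal links and few external ones, and they are often nested. A classical way to find them is the method of Girvan and Newman [7]. It routes a unit of traffic between every pair of points, deletes the busiest edge, and repeats. The components that appear form a hierarchy. Newman and Girvan [13] proposed routing either along shortest paths or by random walks, and showed that the second choice is equivalent to routing electrical current. The shortest-path version became the standard one [6].

Balcan and Liang [3] pointed out that such heuristics lack performance guarantees. They defined stable communities through nearest-neighbor rankings and designed a new algorithm that places all of them in one hierarchy (see also [4]). Their algorithm needs a global noise level, which also sets a minimum community size, and it needs a rule for converting the graph into rankings. In their synthetic experiments the Girvan–Newman method, which needs neither, was about as accurate. This raises the question of whether the classical method already has a guarantee of the kind they sought.

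The answer depends on the routing. For random-walk betweenness we prove the following.

- In any network, every community whose boundary is small relative to its mixing time is close to a node of the hierarchy. It is exactly a node if no outside point is heavily attached to it (Theorem 1).
- For a strong expander, a bound on the total number of boundary edges is enough. At constant degree, the boundary of a community $A$ can contain an $\Omega(1/\log|A|)$ fraction of its edges (Theorem 2).
- Random hierarchies are recovered exactly, including hierarchies of logarithmic depth with a constant density ratio between levels (Theorem 3).

We also show that the threshold of Theorem 2 is optimal up to a constant among all routing rules, for strong expanders of at least logarithmic degree (Theorem 4). Shortest-path routing can fail even on a clique with five outside edges per member (Theorem 5).

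We know of no earlier recovery guarantee for the random-walk algorithm. For other algorithms, guarantees are known in hierarchical block models [5,11] and for a global objective on well-clustered graphs [9]. These results assume structure in the whole network. The closest result on individual communities is due to Allen-Zhu, Lattanzi and Mirrokni [1]. They approximately recover one set whose conductance is small compared with the reciprocal of its mixing time, given a good seed point and suitable parameters. Our conditions are of the same type, but here a single parameter-free run finds all the communities.

Our proofs use three known ideas. The first is the observation in [7] that some edge of a small cut must carry much traffic. The second is the control of electrical congestion by mixing, which comes from oblivious routing [8,10]. The third is the extraction of a core from an expander by repeated removal, as in [2]. The main new step compares the betweenness inside a community with the betweenness on its boundary, in a way that survives arbitrary deletions elsewhere.

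Section 2 defines the communities, and Section 3 analyzes the algorithm. Section 4 evaluates it on random and worst-case networks, and Section 5 concludes.

## 2 Hierarchical Community Model

A network is a simple undirected graph $G=(V,E)$ on $n$ points. As in [3], we reserve the word *node* for the hierarchy. Write $e(X,Y)$ for the number of edges of $G$ between disjoint sets $X$ and $Y$. For $x\in C\subseteq V$, let
$$b_C(x)=e(\{x\},V\setminus C),\qquad \partial(C)=e(C,V\setminus C).$$
For a function $g$ on $C$, let $\bar g$ be its mean and $g(X)$ its sum over $X$. Logarithms are natural unless a base is shown.

Let $L_C$ be the Laplacian of the induced graph $G[C]$, and let $\Gamma_C$ be its pseudoinverse. If $G[C]$ is connected, then $\Gamma_C g$ is the unique mean-zero solution $p$ of $L_Cp=g-\bar g$. For a function $\mu\ge0$, put
$$\|\mu\|_C=\max_{u\in C}\sum_{x\in C}|\Gamma_C(u,x)|\,\mu(x)=\max_{|g|\le\mu}\|\Gamma_Cg\|_\infty .$$

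**Definition 1.** *Suppose $|C|\ge2$ and $G[C]$ is connected. The mixing time of $C$ is $\tau(C)=\|\mathbf 1\|_C$, and its leak is $\alpha(C)=\|b_C\|_C$.*

To interpret these quantities, consider the walk on $G[C]$ that crosses each incident edge at rate one. Then $\Gamma_C(u,x)$ is the expected excess time that a walk from $u$ spends at $x$, compared with a stationary walk. Since $b_C(x)$ is the rate of escape at $x$, the leak measures the opportunity to escape before mixing.

**Definition 2.** *Such a set $C$ is a stable community if*

- $\alpha(C)\le 1/4$, *and*
- $\tau(C)\,\partial(C)\le |C|/8$.

*It is strictly stable if, in addition, every point outside $C$ has at most $1/(8\tau(C))$ neighbors in $C$.*

The definition involves only edges that touch $C$. A simple sufficient condition for strict stability is that every point, inside or outside, meets at most $1/(8\tau(C))$ boundary edges. The definition also allows individual members to have more outside links, as the boundary points of [3] do.

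We next define the communities for which the total size of the boundary will be enough.

**Definition 3.** *Let $d>0$ and $0<\lambda<1$. A set $A$ with $|A|\ge2$ is a $(d,\lambda)$-blob if all eigenvalues of $L_A$ on mean-zero vectors lie in $[(1-\lambda)d,\,d]$. Its conductance is $\phi(A)=\partial(A)/(d|A|)$.*

For example, a non-bipartite $r$-regular Ramanujan graph is a blob with $\lambda\le4/\sqrt r$. Degrees in a blob are at most $d$, so $P=I-L_A/d$ is a symmetric stochastic matrix. Let $k(A)$ be the least $k\ge1$ for which every row of $P^k$ is within $1/4$ of uniform in $\ell_1$. By Cauchy–Schwarz,
$$k(A)\le\left\lceil \frac{\log (4\sqrt{|A|})}{\log(1/\lambda)}\right\rceil. \tag{1}$$

**Note 1.** Let $c=|C|$ and $\epsilon=1/18$. Suppose every member is adjacent to all but at most $\epsilon c$ other members, and every point meets at most $\epsilon c$ boundary edges. Then $C$ is strictly stable.

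Indeed, let $L'$ be the Laplacian of the complement of $G[C]$. For mean-zero $p$ we have $cp=L_Cp+L'p$ and $\|L'p\|_\infty\le2\epsilon c\|p\|_\infty$. Hence $\tau(C)\le 2/((1-2\epsilon)c)=1/(8\epsilon c)$. These sets are graph analogues of the compact blobs of [3], with the tolerance measured against $|C|$, as in [12], rather than against $n$.

**Note 2.** Stable communities can be sparse and irregular. Let $\gamma$ be the second smallest eigenvalue of $L_C$, and let $J$ be the all-ones matrix. Since $\Gamma_C=\int_0^\infty(e^{-tL_C}-J/c)\,dt$,
$$\tau(C)\le\int_0^\infty\min\{2,\sqrt c\,e^{-\gamma t}\}\,dt\le\frac{1+\log c}{\gamma}.$$
Thus $C$ is strictly stable if every point meets at most $\gamma/(8+8\log c)$ boundary edges.

## 3 Hierarchical Community Detection Algorithm

Let $H$ be a graph, and let $s,t$ lie in a component $U$ of $H$. Let $p_{st}$ be the potential on $U$ when a unit current flows from $s$ to $t$ and every edge has unit resistance. The *random-walk betweenness* [13] of an edge $uv$ in $U$ is
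$$B(uv)=\sum_{\{s,t\}\subseteq U}|p_{st}(u)-p_{st}(v)|.$$

**Algorithm 1.** Divisive clustering by random-walk betweenness [13]

```
Input: a network G = (V, E).

Step 1  Set H = G.
        while H has an edge do
Step 2    Compute B(e) in H for every edge e of H.
Step 3    Delete from H an edge with the largest B(e).
        end while

Output: the hierarchy whose nodes are V and all sets that were
components of H at some time.
```

The algorithm runs in polynomial time, since each of its $|E|$ iterations needs one pseudoinverse and the sums above. All our results hold for every way of breaking ties.

**Theorem 1.** *In every network, every strictly stable community is a node of the hierarchy output by Algorithm 1. Every stable community $C$ is contained in a node $U$ with $|U\setminus C|\le8\tau(C)\partial(C)$.*

In particular, any two strictly stable communities are nested or disjoint.

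**Theorem 2.** *In every network, let $A$ be a $(d,\lambda)$-blob with $\lambda\le1/160$ and $k(A)\phi(A)\le1/6144$. Then the hierarchy has a node $U$ with*
$$|A\setminus U|\le64\,\phi(A)|A|,\qquad |U\setminus A|\le3072\,k(A)\phi(A)|A|.$$

Theorem 1 follows from Lemma 2, and Theorem 2 follows from Lemma 4 together with Theorem 1.

We start with the comparison between internal and boundary edges. The outside network may send a great deal of current through $C$. However, all of that current passes through the boundary edges, and the internal currents depend linearly on the boundary currents.

**Lemma 1.** *Let $C$ be as in Definition 1, and let $H$ be any subgraph of $G$ containing $G[C]$. Let $U$ be the component of $H$ containing $C$. Let $M$ be the largest betweenness in $H$ of an edge leaving $C$, or $0$ if there is none. Then every edge $uv$ inside $C$ satisfies*
$$B(uv)\le2\tau(C)(|U|-1)+2\alpha(C)M.$$

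*Proof.* By Kirchhoff's law, the restriction of $p_{st}$ to $C$ satisfies $L_Cp_{st}=f_{st}$, where
$$f_{st}(x)=\mathbf 1[x=s]-\mathbf 1[x=t]+\sum_{y\notin C:\ xy\in H}\big(p_{st}(y)-p_{st}(x)\big).$$
Therefore
$$p_{st}(u)-p_{st}(v)=\sum_{x\in C}\big(\Gamma_C(u,x)-\Gamma_C(v,x)\big)f_{st}(x).$$
The point $x$ belongs to $|U|-1$ pairs and meets at most $b_C(x)$ boundary edges, so
$$\sum_{\{s,t\}\subseteq U}|f_{st}(x)|\le |U|-1+b_C(x)M.$$
Take absolute values in the identity, sum over pairs, and apply Definition 1. □

The next lemma describes the first time the algorithm damages a stable community.

**Lemma 2.** *Let $C$ be stable, and let $U$ be the component containing $C$ just before the first deletion of an edge inside $C$. Put $W=U\setminus C$. Then either $W=\emptyset$ or $|W|<8\tau(C)\,e(C,W)$.*

*Proof.* Write $\tau=\tau(C)$, let $uv$ be the deleted edge, and take $M$ as in Lemma 1. The choice of $uv$ gives $M\le B(uv)$. Since $\alpha(C)\le1/4$, Lemma 1 yields $B(uv)<2\tau|U|+B(uv)/2$. Hence $M<4\tau|U|$.

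Suppose $W\ne\emptyset$. Each pair in $C\times W$ sends a net unit of current across the boundary of $C$, so
$$|C||W|\le M\,e(C,W)<4\tau(|C|+|W|)\,e(C,W)\le4\tau|C|\,e(C,W)+\tfrac12|C||W|.$$
The last step uses $\tau\partial(C)\le|C|/8$. Rearranging proves the claim. □

The set $U$ is a node, and $e(C,W)\le\partial(C)$. Strict stability gives $8\tau(C)e(C,W)\le|W|$, which forces $W=\emptyset$. This proves Theorem 1.

A blob of small conductance need not be stable, because its boundary edges may be concentrated in one place. We show that it has a large stable core. The core is used only in the analysis. For the rest of this section, let $A$ satisfy the hypotheses of Theorem 2, and set
$$c=|A|,\qquad k=k(A),\qquad \eta=\frac1{32},\qquad \sigma=\frac{\partial(A)}{\eta d}=32\phi(A)c.$$
Then $k\sigma/c\le\eta/6$. Let $S_0=\{x\in A:b_A(x)>\eta d\}$. Let $\psi$ equal $b_A/d$ on $A\setminus S_0$ and $0$ on $S_0$, and let $K=P+P^2+\dots+P^k$.

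**Lemma 3.** *There is a set $S$ with $S_0\subseteq S\subseteq A$ and $|S|\le2\sigma$ such that $K(\mathbf 1_S+\psi)\le\eta$ on $A\setminus S$.*

*Proof.* We have $|S_0|\le\sigma$, $\|\psi\|_1\le\eta\sigma$ and $\|\psi\|_\infty\le\eta$. Start with $S=S_0$, and add points that violate the desired inequality, one at a time.

Suppose the process makes $r=\lfloor\sigma\rfloor+1$ additions, and let $R$ be the set of these points. Let $w=\mathbf 1_S+\psi$ just before the last of them. At that time $|S|\le2\sigma$, so $\|w\|_1\le3\sigma$ and $\|w\|_2\le2\sqrt r$. Since $K$ has nonnegative entries, $Kw>\eta$ on all of $R$. On mean-zero vectors $P$ has norm at most $\lambda$, so
$$\eta r<\langle\mathbf 1_R,Kw\rangle\le\sum_{t=1}^k\Big(\frac{r\|w\|_1}{c}+\lambda^t\sqrt r\,\|w\|_2\Big)\le r\Big(\frac{\eta}{2}+\frac{2}{159}\Big)<\eta r.$$
This is impossible, so at most $\sigma$ points are added. □

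**Lemma 4.** *The core $C=A\setminus S$ is stable, with $\tau(C)\le4k/d$ and $\partial(C)\le3d\sigma$.*

*Proof.* Since $|S|\le c/96$, we have $|C|\ge\max\{2,c/2\}$. Also $\partial(C)\le\partial(A)+d|S|\le3d\sigma$. We extend functions on $C$ by zero to $A$.

Let $p$ be a mean-zero function on $C$, and put $f=L_Cp$ and $z=\|p\|_\infty$. Let $Q$ be the restriction of $P$ to $C\times C$. A point $x\in C$ has $d\,(P\mathbf 1_S)(x)$ neighbors in $S$. Hence, on $C$,
$$p=Qp+f/d+(P\mathbf 1_S)\cdot p,$$
where the last product is pointwise. Iterating gives
$$p=Q^kp+\frac1d\sum_{t=0}^{k-1}Q^tf+\sum_{t=0}^{k-1}Q^t\big((P\mathbf 1_S)\cdot p\big).$$
We bound the first and last terms at a point $u\in C$.

- Since $Q^t\le P^t$ entrywise, the last term has absolute value at most $z\,(K\mathbf 1_S)(u)\le\eta z$.
- The walk from $u$ with transition matrix $P$ visits $S$ within $k$ steps with probability at most $(K\mathbf 1_S)(u)\le\eta$. Thus $Q^kp$ and $P^kp$ differ at $u$ by at most $\eta z$. Moreover $|P^kp|\le z/4$, because $p$ has mean zero.

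Since $1/4+2\eta\le1/2$, we obtain
$$\|p\|_\infty\le\frac2d\max_{u\in C}\sum_{t=0}^{k-1}(P^t|f|)(u).$$
In particular, $L_Cp=0$ implies $p=0$, so $G[C]$ is connected.

Now take $p=\Gamma_Cg$ with $|g|\le\mu$. Then $|f|\le\mu+\bar\mu$, where the mean is over $C$. Therefore
$$\|\mu\|_C\le\frac2d\Big(\max_{u\in C}\sum_{t=0}^{k-1}(P^t\mu)(u)+k\bar\mu\Big). \tag{2}$$
The choice $\mu=\mathbf 1$ gives $\tau(C)\le4k/d$.

For $\mu=b_C$ we have $b_C\le d(\psi+P\mathbf 1_S)$. By Lemma 3, on $C$,
$$\frac1d\sum_{t=0}^{k-1}P^tb_C\le\psi+K(\psi+\mathbf 1_S)\le2\eta.$$
Also $k\bar b_C/d\le6k\sigma/c\le\eta$. Thus (2) gives $\alpha(C)\le6\eta<1/4$. Finally, $\tau(C)\bar b_C\le4\eta=1/8$, so $C$ is stable. □

By Theorem 1, some node $U$ contains this core and satisfies $|U\setminus C|\le96k\sigma$. Also $|A\setminus U|\le|S|\le2\sigma$. This proves Theorem 2.

## 4 Evaluation

We first show that the algorithm recovers deep random hierarchies. We then compare it with the algorithms obtained from other routing rules.

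### 4.1 Evaluation on Random Networks

Let $n=2^hs$. Divide the points into blocks of size $s$, which are the planted communities of level $0$. For $1\le j\le h$, pair the communities of level $j-1$ into siblings, whose unions are the communities of level $j$. Two points are joined independently with probability $p_j$, where $j$ is the level of the smallest community containing both.

Put $d=d_0=p_0s$. For $j\ge1$, a point has on average $d_j=p_j2^{j-1}s$ edges of level $j$. The two halves of a level-$j$ community are joined on average by $m_j=d_j2^{j-1}s$ edges.

**Theorem 3.** *There is an absolute constant $\theta_0>0$ with the following property. Suppose $d\ge\log^5n$ and, for $1\le j\le h$,*
$$d_j\le\theta_0\,\frac{\log d}{\log n}\,d_{j-1},\qquad m_j\ge d.$$
*Then, with probability $1-o(1)$ as $n\to\infty$, every planted community of every level is a node of the hierarchy output by Algorithm 1.*

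When $d=n^{\Omega(1)}$, a constant ratio between levels suffices, and the depth can be $\Omega(\log n)$. The upper levels may have $d_j\ll1$, so that most points have no edge of that level.

The proof uses a deterministic bound for the union of two communities. The loss per level must be close to $1$, because it is compounded over the whole depth.

**Lemma 5.** *Let $C_1,C_2$ be disjoint connected sets joined by $m\ge1$ edges, and let $C=C_1\cup C_2$. Let $a(x)$ count the neighbors of $x$ in the other part. If $\|a\|_{C_i}\le\epsilon<1/6$ for $i=1,2$, then for every $\mu\ge0$,*
$$\|\mu\|_C\le\frac1{1-6\epsilon}\Big(\max_i\|\mu\|_{C_i}+\frac{2\mu(C)}m\Big).$$

*Proof.* Let $|g|\le\mu$ and $p=\Gamma_Cg$. Let $\pi_i$ be the mean of $p$ on $C_i$, and set $q=p-\pi_i$ on $C_i$. Put
$$z=\|q\|_\infty+|\pi_1-\pi_2|.$$
Since $0$ lies between $\pi_1$ and $\pi_2$, we have $\|p\|_\infty\le z$. Let $F(x)$ be the sum of $p(x)-p(y)$ over the neighbors $y$ of $x$ in the other part. Then $|F|\le2za$.

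On $C_i$ we have $L_{C_i}q=g-\bar g-F$, and hence $q=\Gamma_{C_i}(g-F)$. It follows that
$$\|q\|_\infty\le\max_i\|\mu\|_{C_i}+2\epsilon z. \tag{3}$$

Summing the same equation over $C_1$ gives
$$\sum_{C_1}(g-\bar g)=F(C_1)=m(\pi_1-\pi_2)+\sum_{C_1}aq-\sum_{C_2}aq.$$
The left side equals $(|C_2|g(C_1)-|C_1|g(C_2))/|C|$, so its absolute value is at most $\mu(C)$. By the symmetry of $\Gamma_{C_i}$,
$$\Big|\sum_{C_i}aq\Big|=\big|\langle\Gamma_{C_i}a,\ g-F\rangle\big|\le\epsilon\big(\mu(C_i)+2zm\big).$$
Therefore $|\pi_1-\pi_2|\le2\mu(C)/m+4\epsilon z$. Add this to (3) and solve for $z$. □

*Proof of Theorem 3.* Put $D=\log n/\log d\ge1$ and $\theta=\theta_0/D$. Implied constants below do not depend on $\theta_0$. For a planted community $C\ne V$ and $x\in C$, let $a_C(x)$ count the neighbors of $x$ in the sibling of $C$. With probability $1-o(1)$, the following all hold.

1. Every block is a $(d',d^{-1/3})$-blob for some $d'\ge d$.
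2. The halves of every level-$j$ community are joined by between $m_j/2$ and $2m_j$ edges.
3. If $C$ has level $j<h$, and $X\subseteq C$ is a planted community or a single point, then $a_C(X)\le2d_{j+1}|X|+O(\log n)$.

Items 2 and 3 follow from Chernoff bounds and a union bound. For item 1 we use the matrix Bernstein inequality [14]. It states that independent, centered, symmetric $s\times s$ matrices $Z_i$ with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le v$ satisfy
$$\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2s\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
Apply it to the centered edge Laplacians of a block, with $R=2$, $v=2d$ and $t=5\sqrt{d\log n}$. The expected Laplacian acts as $dI$ on mean-zero vectors, so item 1 follows by a union bound over blocks.

Assume items 1–3 and that $n$ is large. Apply Lemma 4 to a block $A$ as a network by itself, so that $\sigma=0$ and the core is $A$. Together with (1), this gives $\tau(A)=O(D/d)$.

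For $C$ of level $j<h$, let $\mu_C=a_C+d_{j+1}\mathbf 1$. Set $\epsilon_0=1/100$, and $\epsilon_j=1/(100D)$ for $j\ge1$. We prove by induction on $j$ that
$$\|\mu_C\|_C\le\epsilon_j. \tag{4}$$

For a block $A\subseteq C$, item 3 gives
$$\|\mu_C\|_A\le\tau(A)\|\mu_C\|_\infty=O\big(D\theta^{j+1}+D\log n/d\big).$$
By the induction hypothesis, Lemma 5 applies with $\epsilon=\epsilon_{i-1}$ to every planted $X\subseteq C$ of level $i\ge1$. By items 2 and 3, its additive term is at most
$$\frac{2\mu_C(X)}{m_i/2}\le24\,\theta^{j+1-i}+O(\log n/d).$$
Each factor $1/(1-6\epsilon_{i-1})$ is at most $2$. Since $h\le\log_2n$, the product of all these factors is at most $2\exp(12h/(100D))\le2d^{1/4}$. Applying Lemma 5 level by level gives
$$\|\mu_C\|_C\le24\sum_{i=1}^j(2\theta)^{j+1-i}+O\big(\theta_0(2\theta)^j\big)+O\big(d^{-3/4}\log^2n\big).$$
The last term is $o(1/D)$. The others total $O(\theta_0)$ if $j=0$, and $O(\theta_0/D)$ if $j\ge1$. This proves (4) for sufficiently small $\theta_0$.

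We now follow the algorithm from the top, starting with $X=V$. Suppose a planted community $X=C_1\cup C_2$ is at some time a component with all its internal edges present. The later deletions inside $X$ form a run of Algorithm 1 on $G[X]$. In that network, (4) and item 2 give
$$\alpha(C_i)\le1/100,\qquad \tau(C_i)\partial(C_i)\le|C_i|/50,$$
so both halves are stable.

Consider the first deletion inside either half, say inside $C_1$. Just before it, the component containing $C_1$ is either $C_1$ or $X$. In the second case Lemma 2 would give $|C_2|<8\tau(C_1)\partial(C_1)<|C_1|$, which is false. So both halves are components with all their internal edges present, and the argument continues one level down. □

### 4.2 Evaluation on Worst-Case Networks

A *flow betweenness* is any rule that assigns a unit flow to each connected pair of points in the current graph, and scores an edge by the sum of the absolute flows on it. Random-walk and shortest-path betweenness are both examples. Each such rule gives a version of Algorithm 1.

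**Theorem 4.** *Take any connected graph on a set $C$ of $c\ge8$ points with degrees at most $d$, where $d\ge2$. Put*
$$\ell=1+\Big\lfloor\frac{\log(c/8)}{\log d}\Big\rfloor,\qquad b=\lceil2d/\ell\rceil,$$
*and attach $b$ leaves to every point of $C$. For every flow betweenness, every node of the resulting hierarchy differs from $C$ in at least $c/2$ points.*

*Proof.* We show by induction over the deletions that a component with $c'\ge c/2$ points of $C$ retains all their leaves.

In such a component, every leaf edge has score $(b+1)c'-1$. At most $2d^{\ell-1}\le c'/2$ points of $C$ lie within distance $\ell-1$ of a given one. So at least $c'^2/4$ pairs of points of $C$ in the component are at distance $\ell$ or more.

Each such pair, together with its leaves, gives $(b+1)^2$ unit flows. Each of these places total absolute flow at least $\ell$ on edges inside $C$. The component has at most $dc'/2$ such edges, so one of them has score at least
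$$\frac{(b+1)^2c'\ell}{2d}\ge(b+1)c'.$$
No leaf edge of this component is therefore deleted, which completes the induction.

Every node thus either misses more than $c/2$ points of $C$ or contains at least $c/2$ leaves. □

Consider blobs of size $c$ with $\lambda\le\min\{d^{-1/3},1/160\}$ and $d\ge\log c$. By (1), $k=O(\log c/\log d)$. Theorem 2 recovers such a blob to any fixed relative error, in every network, when its conductance is at most a small constant times $\log d/\log c$. Theorem 4 defeats every flow betweenness at conductance $b/d=O(\log d/\log c)$. The worst-case threshold is therefore
$$\phi=\Theta\Big(\frac{\log d}{\log c}\Big),$$
and random-walk betweenness attains it.

Shortest-path betweenness, which divides each unit of flow equally among the shortest paths, can do much worse.

**Theorem 5.** *Take any connected graph on a set $C$ of $c$ points, and any partition of $C$ into nonempty sets $X,Y$. This graph is an induced subgraph of a network on $O(c^3)$ points in which*

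- *every point of $C$ has five neighbors outside $C$, and every outside point has at most one neighbor in $C$;*
- *the first split made by the shortest-path algorithm separates $X$ from $Y$.*

*Proof.* Give the $i$-th point of $X$ the label $w=ci$, and the $j$-th point of $Y$ the label $w=j$. All labels are less than $c^2$, and the sums $w(x)+w(y)$ for $(x,y)\in X\times Y$ are distinct.

For each $u\in C$, build a chain of $c^2$ layers. Each layer is an independent set, and consecutive layers are completely joined. The first $w(u)$ layers have ten points and the others have five. Join the last layer to $u$.

Let $N=O(c^3)$ be the number of points so far. Add independent sets $Z_X$ and $Z_Y$ of $100N$ points each. Join $Z_X$ completely to the first layers of the chains of $X$, and $Z_Y$ to those of $Y$. Then $n=201N$.

Suppose that only $X$–$Y$ edges have been deleted and that at least one remains. We compare three kinds of edges.

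- *Edges between $X$ and $Y$.* A shortest path from $Z_X$ to $Z_Y$ runs along one chain, across a remaining edge $xy$, and along a second chain. For fixed endpoints, the number of such paths through $xy$ is $5^{2c^2}2^{w(x)+w(y)}$. The exponents are distinct, so one edge carries more than half of the paths. Its score exceeds $5000N^2$.
- *Edges with an endpoint $z\notin C$.* The point $z$ lies in a class of at least five points with identical neighborhoods. A shortest path with $z$ in its interior contains no other point of the class, since otherwise it could be shortened. By symmetry, $z$ carries at most $1/5$ of the flow of any pair not containing it. The score is at most $n+n^2/10<5000N^2$.
- *Edges inside $X$ or inside $Y$.* These lie on no shortest path between two points of $Z_X\cup Z_Y$. Their score is at most $Nn=201N^2$.

Hence the algorithm deletes all the $X$–$Y$ edges before any other edge. The network stays connected until the last of these deletions, which separates $X$ from $Y$. □

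For example, let $C$ be a clique of even size $c\ge90$, and let $|X|=|Y|$. In this network every node of the shortest-path hierarchy differs from $C$ in at least $c/2$ points. By Note 1 and Theorem 1, the random-walk hierarchy contains $C$ exactly.

## 5 Conclusion

The random-walk algorithm of Newman and Girvan has a guarantee of the kind that Balcan and Liang sought. One hierarchy contains every strictly stable community, with no noise parameter, no conversion to rankings, and no assumption on the surrounding network. For strong expanders of at least logarithmic degree, its worst-case tolerance is optimal up to a constant among flow betweenness measures. The shortest-path version has no comparable guarantee in arbitrary networks.

Our lower bounds concern worst-case networks, so they do not determine the threshold in the random model of Section 4.1. They also leave a logarithmic gap for expanders of constant degree. Finally, Algorithm 1 is polynomial but slow, and it remains open whether its deletions can be batched to give nearly linear running time with the same guarantees.
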